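# Necessary and Sufficient Conditions for Uniform Exponential Inequalities of Marked Point Processes with a Given Mean Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies suprema of compensated integrals of marked point processes with continuous compensators, when only the mean measure of the process is known. For a finite class of integrands, we compute the largest possible expected supremum exactly. For a countable class in $L^2(P)$, we prove that the supremum is of order $\sqrt T$ in probability for every stationary mixing process with mark law $P$ if and only if the absolutely convex hull of the class carries a bounded function that is strongly convex for a supremum norm with a square integrable weight. The same condition is equivalent to a sub-Gaussian inequality with one scalar random variance. Compactness of the hull and continuity of this function characterize asymptotic tightness along all sequences of processes. Applications include a sharp entropy condition for partitions and a converse, for symmetric laws, to maximal inequalities for stationary martingales in Banach spaces.

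**Keywords:** marked point processes; uniform concentration inequalities; mean measure; strong convexity; entropy condition

**MSC:** 60E15; 60G55; 60F17; 60B12

## 1. Introduction

Uniform inequalities for martingales are a basic tool in the statistics of point processes. For independent data, the size of an empirical process is determined by the class of functions and the law of one observation. For martingales, the variance of an increment is random, and the standard results assume that it is controlled simultaneously over the class. This assumption takes the form of a bracketing condition for the compensator in van de Geer [1], a conditional Lipschitz condition in Bae and Levental [2], a bounded quadratic modulus in Nishiyama [3], and two $L^\infty$ metrics in Wang, Lin, and Su [4].

Li and Song [5] proposed to dispense with such metrics. Their inequality uses the order $b_T$ of the total mass of the compensator and the cardinalities of partitions of the index set. It is stated at the level $b_T^2u$, whereas a single martingale has size $\sqrt{b_T}$. This raises the question studied here: *which classes satisfy a uniform inequality at the natural scale when nothing is known about the compensator except its mean?*

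We answer this question for countable classes and continuous compensators. Theorem 3 gives an exact formula for the worst expected supremum of a finite class under any finite mean measure. Theorem 4 shows that the natural scale is attained precisely when the class has a *potential*, that is, one bounded convex function whose curvature dominates that of all the squared evaluations $g\mapsto g(x)^2$, up to a weight that is integrable in $x$. A potential yields a sub-Gaussian inequality. Without one, even boundedness in probability fails for some stationary mixing process. Theorem 5 gives the corresponding criterion for asymptotic tightness. For classes of sets, it decides when the uniform central limit theorem holds for all stationary ergodic processes with a given mark law.

These conditions are optimal among those that involve only the mean measure. They do not replace results, such as those of [1–4], that use further information on the compensator.

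Section 2 fixes the notation and reviews earlier work. The main results are stated and proved in Section 3. Section 4 treats martingales in Banach spaces, partition entropy, and the Kolmogorov–Smirnov statistic. Section 5 concludes. The symbols $c_1,c_2,\dots$ denote universal constants.

## 2. Mathematical Materials and Methods

We use the notation of Jacod and Shiryaev [6]. Let $E$ be a standard Borel space, and let
$$\mu=\sum_{k\ge1}\mathbf 1_{\{T_k<\infty\}}\varepsilon_{(T_k,Z_k)}$$
be a nonexplosive marked point process with marks in $E$, on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$. The filtration may be larger than the natural one. We always assume that the compensator $\nu$ is continuous, that is, $\nu(\{t\}\times E)=0$ for all $t$. For a countable class $\mathcal G$ of functions on $E$, put
$$X_t^g=g*(\mu-\nu)_t,\qquad \|X_t\|_{\mathcal G}=\sup_{g\in\mathcal G}|X^g_t|,\qquad \overline G=\sup_{g\in\mathcal G}|g|.$$

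For a finite measure $\pi$ on $E$, let $\mathcal M(\pi)$ consist of all such processes, on all stochastic bases, with $\mathsf E\mu(\mathbb R_+\times\cdot)\le\pi$. For $\mathcal G\subset L^1(\pi)$, define
$$S(\mathcal G,\pi)=\sup_{\mu\in\mathcal M(\pi)}\mathsf E\|X_\infty\|_{\mathcal G}.$$
By monotone convergence, this is the supremum of $S(\mathcal H,\pi)$ over finite $\mathcal H\subset\mathcal G$. We call a process a *trial* if its compensator is $\lambda_t(x)\,dt\,\pi(dx)$, where $\lambda$ is bounded, predictable, and zero after a deterministic time.

This setting includes predictable integrands $W^g(\omega,t,x)$. One replaces $Z_k$ by the mark $(W^g(T_k,Z_k))_g\in\mathbb R^{\mathcal G}$ and integrates the coordinate functions. The mean measure is then the image of the Doléans measure $\mathsf P(d\omega)\nu(\omega;dt,dx)$.

Let $P$ be a probability measure on $E$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$. A process on $\mathbb R\times E$ is *stationary with mark law $P$* if the pair $(\mu,\nu)$ is stationary and $\mathsf E\mu(dt,dx)=dt\,P(dx)$. Ergodicity and mixing also refer to this pair. The restriction of such a process to $(0,T]$ belongs to $\mathcal M(TP)$.

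Let $N_\Pi(\varepsilon)$ be the least number of cells in a partition of $\mathcal G$ such that each cell $C$ satisfies $\|\sup_{g,h\in C}|g-h|\|_2\le\varepsilon$. Ossiander [7] proved the following result for independent observations.

**Theorem 1.** *If $\mathcal G\subset L^2(P)$ and $\int_0^1\sqrt{\log N_\Pi(\varepsilon)}\,d\varepsilon<\infty$, then $\mathcal G$ is $P$-Donsker.*

Its martingale versions [2,3] also require control of the random sizes of the cells. Results that need only the marginal law are known in special Banach spaces. The following one is Proposition 3.2 of Cuny [8]. Its 2-smooth case goes back to Woyczyński [9].

**Theorem 2.** *Let $P$ be a centered pregaussian law with finite second moment on a separable Banach space that is 2-smooth or of cotype 2. Then every stationary ergodic martingale difference sequence $(d_k)$ with marginal law $P$ satisfies the weak invariance principle, and $\mathsf E\max_{k\le n}\|d_1+\dots+d_k\|^2=O(n)$.*

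Our method builds on several earlier ideas. Constructing a convex function from a martingale inequality, through an optimal value function, is due to Pisier [10]. It was developed for online learning in [11,12]. The closest result is that of Gatmiry, Schneider, and Jegelka [13]: in finite dimensions, a strongly convex regularizer attains the optimal regret rate up to a universal constant. This corresponds to a constant weight below. Lemma 2 is a continuous-time form of the mirror descent inequality, whose link with martingale tails is studied in [14]. We find the weight by a separation argument, as in Maurey's change of density [15]. Factorization through operators of type 2 was used as a sufficient condition for the independent central limit theorem by Zinn [16]. The binary search behind Lemma 4 is familiar from the theory of sequential complexities [17].

## 3. Main Results and Their Proofs

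Let $K=K(\mathcal G)$ be the closed convex hull of $\mathcal G\cup(-\mathcal G)$, in $L^1(\pi)$ or $L^2(P)$ according to the context.

Suppose first that $\mathcal G$ is finite. Let $V$ be its linear span, and give $V^*$ the norm $\|y\|=\max_{g\in\mathcal G}|y(g)|$. After choosing versions of a basis of $V$, define $\phi(x)\in V^*$ by $\phi(x)(g)=g(x)$. Thus $X_t=\phi*(\mu-\nu)_t$ takes values in $V^*$. For a convex function $\Psi$ on $K$, with subdifferential $\partial\Psi$, put
$$B_\Psi(g,h)=\inf_{y\in\partial\Psi(h)}\{\Psi(g)-\Psi(h)-y(g-h)\},\qquad \inf\emptyset=\infty,$$
$$w_\Psi(x)=\sup_{g,h\in K}\{g(x)-h(x)-B_\Psi(g,h)\}.$$
So $w_\Psi(x)$ is the oscillation of $K$ at $x$, penalized by a Bregman divergence.

**Theorem 3.** *For every finite measure $\pi$ and every finite $\mathcal G\subset L^1(\pi)$,*
$$S(\mathcal G,\pi)=\min_\Psi\Big\{\sup_K\Psi+\int w_\Psi\,d\pi\Big\},\tag{1}$$
*where $\Psi$ ranges over the bounded, nonnegative, lower semicontinuous convex functions on $K$. The supremum defining $S$ may be restricted to trials.*

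Now let $\mathcal G\subset L^2(P)$ be countable, and write
$$D_\Psi(g,h)=\Psi(g)+\Psi(h)-2\Psi\Big(\frac{g+h}2\Big).$$
A *potential with weight $F$*, where $0\le F\in L^2(P)$, is a convex function $\Psi:K\to[0,1]$ such that, for all $g,h\in K$,
$$(g-h)^2\le2F^2D_\Psi(g,h)\qquad P\text{-a.e.}\tag{2}$$
This is the midpoint convexity inequality for $g\mapsto F(x)^2\Psi(g)-g(x)^2$. Let $\gamma(\mathcal G)$ be the infimum of $\|F\|_2$ over all weights of potentials, with $\gamma(\mathcal G)=\infty$ if there is none.

**Theorem 4.** *For every countable $\mathcal G\subset L^2(P)$,*
$$\sup_{b>0}\frac{S(\mathcal G,bP)}{\sqrt b}=\lim_{b\to\infty}\frac{S(\mathcal G,bP)}{\sqrt b}=\gamma(\mathcal G).\tag{3}$$
*Moreover, the following statements are equivalent.*

*(a) $\mathcal G$ has a potential.*

*(b) There is $F\in L^2(P)$ such that, for all $b,u,v>0$ and all $\mu\in\mathcal M(bP)$,*
$$\mathsf P\big(\|X_t\|_{\mathcal G}>(1+u)\sqrt v\ \text{ and }\ F^2*(\mu+\nu)_t\le v\ \text{ for some }t\big)\le e^{-u^2/2}.\tag{4}$$

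*(c) For every stationary mixing process with mark law $P$, $T^{-1/2}\|X_T\|_{\mathcal G}$ is bounded in probability as $T\to\infty$.*

*In (b), one may take the weight of any potential.*

Put $\mathcal G_\delta=\{g-h:g,h\in\mathcal G,\ \|g-h\|_2\le\delta\}$. Weak convergence and asymptotic tightness are understood as in [18].

**Theorem 5.** *For every countable $\mathcal G\subset L^2(P)$, the following statements are equivalent.*

*(a) $K$ is compact in $L^2(P)$ and carries a continuous potential.*

*(b) $\mathcal G$ is totally bounded in $L^2(P)$, and $\gamma(\mathcal G_\delta)\to0$ as $\delta\to0$.*

*(c) Whenever $b_n\to\infty$ and $\mu^n\in\mathcal M(b_nP)$, the sequence $b_n^{-1/2}X^n_\infty$ is asymptotically tight in $\ell^\infty(\mathcal G)$.*

*They imply the next statement, which in turn implies $\gamma(\mathcal G)<\infty$.*

*(d) For every stationary ergodic process with mark law $P$, $T^{-1/2}X_T$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with covariance $\int gh\,dP$.*

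*If $\mathcal G$ consists of indicator functions, each of (a)–(d) is equivalent to $\gamma(\mathcal G)<\infty$.*

**Remark 1.** *Suppose that $g_\theta(x)=\langle\theta,\xi(x)\rangle$, where $\theta$ lies in the unit ball of a Hilbert space and $\|\xi\|\in L^2(P)$. Then $\Psi(g)=\min\{\|\theta\|^2:g_\theta=g\}$ is a potential with weight $\|\xi\|$. Next, suppose that $P$ has masses $p_k>0$ on the integers, with $s=\sum_k\sqrt{p_k}<\infty$, and that $\overline G\le1$. Then $\Psi(g)=s^{-1}\sum_k\sqrt{p_k}\,g(k)^2$ is a potential with $F(k)^2=s/\sqrt{p_k}$, so that $\gamma(\mathcal G)\le s$.*

We begin the proofs with a finite class. For a convex 1-Lipschitz function $U$ on $V^*$, put
$$\rho_U(z)=\sup\{U(y+z)-U(y)-z(h):\ y\in V^*,\ h\in\partial U(y)\}.$$
Then
$$\rho_U(z)=\sup_{y\in V^*,\,s>0}\Big\{U(y+z)-U(y)-\frac{U(y+sz)-U(y)}s\Big\}.\tag{5}$$
Indeed, $U(y)-U(y-sz)\le sz(h)\le U(y+sz)-U(y)$ for $h\in\partial U(y)$. The second inequality gives "$\ge$" in (5). The first gives "$\le$", on evaluating the braces at $y-sz$ and letting $s\to0$. By (5), $\rho_U(z)$ is nonnegative and jointly lower semicontinuous in $(U,z)$, for locally uniform convergence of $U$.

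**Lemma 1.** *Let $\Psi$ be as in Theorem 3, and let $U(y)=\max_{g\in K}\{y(g)-\Psi(g)\}$. Then $w_\Psi(x)=\rho_U(\phi(x))$. Moreover, for all $g,h\in K$ and $m>0$,*
$$m|g(x)-h(x)|\le D_\Psi(g,h)+2(m+1)^2w_\Psi(x).\tag{6}$$

**Proof.** The relations $y\in\partial\Psi(h)$, $h\in\partial U(y)$, and $U(y)=y(h)-\Psi(h)$ are equivalent. Taking the supremum over $g$ first in the definition of $w_\Psi$ therefore gives the first assertion.

Fix $x$ and $y$. Let $u(s)=U(y+s\phi(x))$, and let $\kappa$ be the second derivative of $u$, which is a positive measure. By (5),
$$\int_{(s,s+1]}(s+1-r)\,\kappa(dr)=u(s+1)-u(s)-u'_+(s)\le w_\Psi(x).$$
Multiply by $(m+1-|s|)_+$ and integrate in $s$. This factor is at least $(m-|r|)_+$ when $r-1\le s\le r$. Hence
$$u(m)+u(-m)-2u(0)=\int(m-|r|)_+\,\kappa(dr)\le2(m+1)^2w_\Psi(x).$$
Since $\Psi(g)\ge y(g)+mg(x)-u(m)$ and $\Psi(h)\ge y(h)-mh(x)-u(-m)$, we obtain
$$\Psi(g)+\Psi(h)\ge2\Big\{y\Big(\frac{g+h}2\Big)-U(y)\Big\}+m(g(x)-h(x))-2(m+1)^2w_\Psi(x).$$
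The supremum of the braces over $y$ is $\Psi((g+h)/2)$. Symmetry in $g$ and $h$ gives (6). □

**Lemma 2.** *Let $\Psi$ be as in Theorem 3, and let $\mu\in\mathcal M(\pi)$. There is a predictable function $H$ with $|H|\le\overline G$ such that, almost surely, for all $t\le\infty$,*
$$\|X_t\|_{\mathcal G}\le\sup_K\Psi+w_\Psi*\nu_t+H*(\mu-\nu)_t.\tag{7}$$

**Proof.** The function $U$ of Lemma 1 is 1-Lipschitz, with $U(0)\le0$ and $U(y)\ge\|y\|-\sup\Psi$. Put $H(t,x)=U(X_{t-}+\phi(x))-U(X_{t-})$. If $U$ is continuously differentiable, the change of variables formula and the continuity of $\nu$ give
$$U(X_t)-U(0)=H*\mu_t-\int_0^t\!\!\int_E\phi(x)\big(\nabla U(X_{s-})\big)\,\nu(ds,dx)\le H*(\mu-\nu)_t+\rho_U(\phi)*\nu_t.$$
In general, $U$ is differentiable almost everywhere, so mollification does not increase $\rho_U$. The inequality between the outer terms then follows by dominated convergence. Lemma 1 completes the proof. □

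**Proof of Theorem 3.** Taking expectations in (7) gives "$\le$" in (1). Let $S_0\le S(\mathcal G,\pi)<\infty$ be the supremum over the trials in $\mathcal M(\pi)$. We construct $\Psi$ with $\sup\Psi+\int w_\Psi\,d\pi\le S_0$.

Take increasing finite partitions of $E$ that generate $\sigma(\phi)$. The cell averages $\phi_n$ of $\phi$ converge to $\phi$ almost everywhere. Fix $n$. Let $A_1,\dots,A_l$ be the cells of positive measure, and let $z_i$ be the value of $\phi_n$ on $A_i$. For a trial with marks in $\{1,\dots,l\}$, put
$$Y=\sum_iz_i\,(\mu-\nu)(\mathbb R_+\times\{i\}),\qquad p_i=\mathsf E\mu(\mathbb R_+\times\{i\}).$$
For $q\in\mathbb R_+^l$, let $R(q)$ be the supremum of $\mathsf E\|Y\|$ over these trials with $p\le q$. The function $R$ is finite and nondecreasing. It is concave, because one may choose between two trials by a coin tossed at time zero.

Let $q^0=(\pi(A_i))_i$. Given a trial with $p\le q^0$, replace each mark $i$ by an independent draw from $\pi(\cdot\mid A_i)$, revealed when the point occurs. This produces a trial in $\mathcal M(\pi)$. The conditional mean of its terminal value $X_\infty$, given the original trial, is $Y$. Hence $R(q^0)\le S_0$.

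Let $w\in\mathbb R^l_+$ be a supergradient of $R$ at the interior point $q^0$. Define
$$U_n(y)=\sup\{\mathsf E\|y+Y\|-w\cdot p\},$$
where the supremum is over all trials with marks in $\{1,\dots,l\}$. This function is convex and 1-Lipschitz, and $U_n(y)\ge\|y\|$. Since $\mathsf E\|Y\|\le R(p)\le R(q^0)+w\cdot(p-q^0)$, we have
$$U_n(0)+w\cdot q^0\le S_0.\tag{8}$$

Now run a Poisson process with mark $i$ and total mean $s$. If it has zero points or one point, continue with a nearly optimal trial. Otherwise, stop. This shows that
$$U_n(y)\ge e^{-s}U_n(y-sz_i)+se^{-s}U_n(y+(1-s)z_i)-sw_i.$$
For $h\in\partial U_n(y)$, insert $U_n(y-sz_i)\ge U_n(y)-sz_i(h)$, rearrange, divide by $s$, and let $s\to0$. We get $\rho_{U_n}(z_i)\le w_i$. By (8),
$$U_n(0)+\int\rho_{U_n}(\phi_n)\,d\pi\le S_0.$$

A subsequence of $(U_n)$ converges locally uniformly to a convex function $U$ with $\|y\|\le U(y)\le\|y\|+U(0)$. Lower semicontinuity and Fatou's lemma give $U(0)+\int\rho_U(\phi)\,d\pi\le S_0$. The convex conjugate $U^*$ is infinite outside $K$ and takes values in $[-U(0),0]$ on $K$. Thus $\Psi=U^*+U(0)$ satisfies $0\le\Psi\le U(0)$ on $K$, and $w_\Psi=\rho_U(\phi)$ by Lemma 1. □

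We turn to potentials. Write $|f|_F=\|f/F\|_{L^\infty(P)}$, with $0/0=0$. Then (2) reads $|g-h|_F^2\le2D_\Psi(g,h)$. Taking $h=-g$ gives $\overline G\le F$ almost everywhere.

It suffices to construct a potential on the convex hull of $\mathcal G\cup(-\mathcal G)$, since its lower semicontinuous envelope is then a potential on $K$. To check (2), approximate $g$ and $h$ by sequences that converge in $L^2(P)$ and almost everywhere, and along which the values tend to those of the envelope. In particular, potentials may always be taken lower semicontinuous.

**Lemma 3.** *Suppose that $\mathcal G$ has a potential with weight $F$, and let $\mu\in\mathcal M(bP)$. If $\mathcal G$ is finite, then for every $a>0$ there is a predictable $H$ with $|H|\le\overline G$ such that*
$$\|X_t\|_{\mathcal G}\le a+\frac{F^2*\nu_t}{4a}+H*(\mu-\nu)_t,\qquad t\le\infty.\tag{9}$$
*If $\mathcal G$ is countable, then (4) holds and*
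$$\mathsf E\|X_\infty\|_{\mathcal G}\le\|F\|_2\sqrt b,\qquad \mathsf P(\|X_\infty\|_{\mathcal G}>r)\le\frac{12\,b\|F\|_2^2}{r^2}.\tag{10}$$

**Proof.** By passing to increasing finite subclasses, we may assume throughout that $\mathcal G$ is finite. For $y\in\partial\Psi(h)$, put
$$\psi(s)=\Psi(h+s(g-h))-\Psi(h)-sy(g-h)\ge0.$$
By (2), $\psi(s)\ge2\psi(s/2)+s^2|g-h|_F^2/2$. Iteration gives $\psi(1)\ge|g-h|_F^2$, so $B_\Psi(g,h)\ge|g-h|_F^2$. Since $V$ is finite-dimensional, outside one null set we have $|f(x)|\le F(x)|f|_F$ for all $f\in V$. Therefore $w_{a\Psi}\le F^2/(4a)$, and (9) follows from (7).

Put $M=H*(\mu-\nu)$. Taking expectations in (9) and optimizing in $a$ gives the first bound in (10). For the second, take $a=r/3$, and apply Markov's inequality to $F^2*\nu_\infty$ and Chebyshev's inequality to $M_\infty$.

For (4), take $a=\sqrt v/2$. On the event in (4), there is $t$ with $M_t>u\sqrt v$ and $H^2*(\mu+\nu)_t\le v$. Let $\theta=u/\sqrt v$ and $f=\theta H-\theta^2H^2/2$. Since $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$,
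$$\exp\Big\{\theta M_t-\frac{\theta^2}2H^2*(\mu+\nu)_t\Big\}\le\exp\{f*\mu_t-(e^f-1)*\nu_t\}.$$
The right side is the stochastic exponential of $(e^f-1)*(\mu-\nu)$, so it is a positive supermartingale starting from one. On the event in (4) it exceeds $e^{u^2/2}$. The maximal inequality for supermartingales gives (4). □

**Proof of Theorem 4.** *Step 1: the identity (3).* By (10), it remains to prove $\gamma(\mathcal G)\le c$ whenever $b_n\to\infty$ and $S(\mathcal G,b_nP)/\sqrt{b_n}\to c<\infty$.

Take finite classes $\mathcal H_n\uparrow\mathcal G$. Let $\Psi_n$ attain the minimum in (1) for $(\mathcal H_n,b_nP)$, and put $w_n=w_{\Psi_n}$. Along a fixed free ultrafilter, let
$$\Psi=\lim\frac{\Psi_n}{\sqrt{b_n}},\qquad \alpha=\lim\frac{\sup\Psi_n}{\sqrt{b_n}},\qquad \beta=\lim\sqrt{b_n}\int w_n\,dP.$$
Then $\alpha+\beta\le c$, and $\Psi$ is a convex function from the convex hull of $\mathcal G\cup(-\mathcal G)$ to $[0,\alpha]$. For $s>0$ and large $n$, (6) with $m=s\sqrt{b_n}-1$ gives
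$$\frac{(s-b_n^{-1/2})|g-h|-b_n^{-1/2}D_{\Psi_n}(g,h)}{2s^2}\le\sqrt{b_n}\,w_n.$$
Take the maximum over finitely many triples $(g,h,s)$, integrate, and pass to the limit. It follows that the essential supremum
$$w=\operatorname*{ess\,sup}_{g,h,s}\frac{s|g-h|-D_\Psi(g,h)}{2s^2}\ge0$$
satisfies $\int w\,dP\le\beta$. For fixed $g,h$, optimizing over rational $s$ gives $(g-h)^2\le8wD_\Psi(g,h)$ almost everywhere. Hence, for each $\alpha'>\alpha$, the function $\Psi/\alpha'$ yields a potential with weight $2\sqrt{\alpha'w}$. Thus
$$\gamma(\mathcal G)\le2\sqrt{\alpha\beta}\le\alpha+\beta\le c.$$

By (3), $\gamma(\mathcal G)$ is the supremum of $\gamma$ over finite subclasses. Also, $\gamma$ is positively homogeneous, finite on finite classes, and subadditive under sums and countable unions of classes.

*Step 2: large values with a fixed probability.* Put $p_0=1/768$. We claim that if $\gamma(\mathcal G)>r>0$, then there is a finite $\mathcal H\subset\mathcal G$ such that, for every large $b$, some trial in $\mathcal M(bP)$ satisfies
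$$\mathsf P\big(\|X_\infty\|_{\mathcal H}>r\sqrt b/2\big)\ge p_0.\tag{11}$$
Choose $\mathcal H$ with $\gamma(\mathcal H)>r$. By (3) and Theorem 3, for large $b$ there is a trial for which $\xi=\|X_\infty\|_{\mathcal H}/(\gamma(\mathcal H)\sqrt b)$ has mean at least $3/4$. Let $p=\mathsf P(\xi>1/2)$. By (10),
$$\frac34\le\frac12+\int_0^\infty\min\Big(p,\frac{12}{s^2}\Big)ds=\frac12+2\sqrt{12p}.$$
Thus $p\ge p_0$.

*Step 3: the equivalences.* Lemma 3 shows that (a) implies (b). Since $\mathsf E[F^2*(\mu+\nu)_T]=2T\|F\|_2^2$ for a stationary process, (b) implies (c).

Suppose that $\gamma(\mathcal G)=\infty$, and put $\sigma=\sup_{g\in\mathcal G}\|g\|_2$. If $\sigma=\infty$, the scalar central limit theorem shows that the Poisson process violates (c). So assume that $\sigma<\infty$.

For $k\ge1$, apply (11) with $r=4k2^{k/2}$. We obtain a finite class $\mathcal H_k$, a number $b_k\ge1$, and a trial in $\mathcal M(b_kP)$ whose terminal value $Y$ satisfies
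$$\mathsf P\big(\|Y\|_{\mathcal H_k}>2k\sqrt{L_k}\big)\ge p_0,\qquad L_k=2^kb_k.$$
Rescale time so that this trial ends by time $L_k$.

Take independent Poisson clocks on $\mathbb R$, the $k$th of rate $1/L_k$. At each point of the $k$th clock, start an independent copy of the $k$th trial, and stop it at the next point of that clock. The resulting process $\mu_k$ has mean measure $dt\,P_k(dx)$, where $P_k\le b_kP/L_k=2^{-k}P$. Add an independent Poisson process $\mu_0$ with mean measure $dt\,(P-\sum_{k\ge1}P_k)(dx)$, and put $\mu=\sum_{k\ge0}\mu_k$.

Let $\mathcal F_t$ reveal $\mu_0$ and the clocks up to time $t$, together with the filtration of each copy up to its current age. The compensator $\nu$ is then the sum of the compensators $\nu_k$ of the components, and it has a predictable density with respect to $dt\,P(dx)$. The pairs $(\mu_k,\nu_k)$ are independent and stationary, and each has a finite range of dependence. A countable product of mixing flows is mixing, as is any factor of it. Hence $\mu$ is stationary and mixing with mark law $P$.

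Let $A$ be the event that the $k$th clock has exactly one point in $(0,L_k]$ and none in $(L_k,2L_k]$. Then $\mathsf P(A)=e^{-2}$. Let $Y$ be the terminal value of the first copy that this clock starts after time zero, computed without stopping it. On $A$, this copy runs to completion, so $X_{2L_k}=Y+Y'$, where $Y$ is independent of $(\mathbf 1_A,Y'\mathbf 1_A)$. Since $Y$ is centered, for every fixed $g\in\mathcal G$,
$$\mathsf E[\mathbf 1_A(Y'^g)^2]\le\mathsf E(X^g_{2L_k})^2\le2L_k\sigma^2.$$
Condition on $Y$, choose $g\in\mathcal H_k$ that maximizes $|Y^g|$, and apply Chebyshev's inequality. For large $k$, this gives
$$\mathsf P\big(\|X_{2L_k}\|_{\mathcal G}>k\sqrt{L_k}\big)\ge p_0\big(e^{-2}-2\sigma^2/k^2\big).$$
Therefore (c) fails. □

The next lemma gives lower bounds for weights. Given $f_1,\dots,f_{2^J}\in K$ and a dyadic block $I$ of at least two indices, let $d_I$ be the difference between the averages of the $f_i$ over the two halves of $I$.

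**Lemma 4.** *If $\mathcal G$ has a potential with weight $F$, then*
$$\sum_I2^{-J}|I|\;|d_I|_F^2\le4.\tag{12}$$
*If, in addition, $\mathcal G$ consists of indicator functions, then the sets $E_\delta=\bigcup_{f\in\mathcal G_\delta}\{f\ne0\}$ satisfy $P(E_\delta)\to0$ as $\delta\to0$.*

**Proof.** By (2), $|d_I|_F^2/4$ is at most the mean of $\Psi$ at the two half-block averages, minus $\Psi$ at the block average. After multiplication by $2^{-J}|I|$, these differences telescope to a number at most one. This proves (12).

Suppose that $\bigcap_\delta E_\delta$ has positive measure. Choose a subset $A_0$ of positive measure on which $F\le c$, for some $c<\infty$. Each $\mathcal G_\delta$ is countable and symmetric. We can therefore choose inductively $f_i\in\mathcal G-\mathcal G$ such that
$$P(f_i\ne0)\le P(A_{i-1})/4,\qquad A_i:=A_{i-1}\cap\{f_i=1\}\ \text{ has positive measure}.$$
Then $\sum_{l>i}P(f_l\ne0)\le P(A_i)/3$. Thus, on a subset of $A_0$ of positive measure, $f_l=1$ for $l\le i$ and $f_l=0$ for $l>i$. Apply (12) to $f_1/2,\dots,f_{2^J}/2$. Every $|d_I|_F$ is at least $1/(2c)$, so $J\le16c^2$. This is impossible for large $J$. □

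**Proof of Theorem 5.** *(a) implies (b).* Let $\varpi>0$ be a modulus of continuity of $\Psi$ on $K$. By (2), the envelope of $\mathcal G_\delta$ is at most $2F\sqrt{\varpi(\delta)}$.

Fix $r>0$. Take an $r$-net of $\mathcal G$ with $N$ points, and let $C_1,\dots,C_N$ be the closed balls in $K$ of radius $2r$ around them. For $\delta\le r$, we have $\mathcal G_\delta\subset\bigcup_i(C_i-C_i)$. On $C_i-C_i$, define the convex function
$$\Psi_i(f)=\min\{\Psi(g)+\Psi(h):g,h\in C_i,\ g-h=f\}-2\min_{C_i}\Psi.$$
It takes values in $[0,2\varpi(4r)]$. If $(g,h)$ and $(g',h')$ are minimizers for $f$ and $f'$, then
$$|f-f'|_F^2\le4D_\Psi(g,g')+4D_\Psi(h,h')\le4D_{\Psi_i}(f,f').$$
So every finite subclass of $C_i-C_i$ has a potential with weight $2F\sqrt{\varpi(4r)}$.

Split a finite subclass of $\mathcal G_\delta$ accordingly into $N$ parts, and apply (9) to each part with the same $a$. The terminal values of the $N$ martingales have second moments at most $4b\|F\|_2^2\varpi(\delta)$. Bounding their maximum by their Euclidean norm and using (3), we get
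$$\gamma(\mathcal G_\delta)\le2\|F\|_2\Big(\sqrt{\varpi(4r)}+\sqrt{N\varpi(\delta)}\Big).$$
Let $\delta\to0$ and then $r\to0$.

*(b) implies (a).* The class $\mathcal G$ is contained in the sum of a finite class and $\mathcal G_\delta$, so $\gamma(\mathcal G)<\infty$. Choose $\delta_j$ with $\gamma(\mathcal G_{\delta_j})\le4^{-j}$. By subadditivity, the class
$$\mathcal L=2\mathcal G\cup\bigcup_{j\ge1}2^j\mathcal G_{\delta_j}$$
has a potential $\Psi$. The set $K'=K(\mathcal L)$ is closed and bounded in $L^2(P)$. Its gauge is thus a complete norm on its span, and is stronger than $\|\cdot\|_2$. By construction, $\mathcal G$ is totally bounded for this norm. Its closed absolutely convex hull for this norm is therefore compact. This hull equals $K$, and the two topologies agree on it. Finally, $\Psi$ is convex and bounded on $K'$, so it is Lipschitz for the gauge on $K'/2\supset K$.

*(b) implies (c).* By (3), $b_n^{-1/2}\mathsf E\|X^n_\infty\|_{\mathcal G_\delta}\le\gamma(\mathcal G_\delta)$. Apply Theorem 1.5.7 of [18].

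*(c) implies (d).* By the ergodic theorem, $T^{-1}(gh)*\nu_{tT}\to t\int gh\,dP$. The Lindeberg term at time $T$ has mean $\int g^2\mathbf 1_{\{|g|>\varepsilon\sqrt T\}}\,dP\to0$. The martingale central limit theorem ([6], Chapter VIII) gives finite-dimensional convergence, and (c) gives tightness.

Statement (d) implies $\gamma(\mathcal G)<\infty$ by Theorem 4. It also implies that $\mathcal G$ is totally bounded, because the Gaussian limit is tight ([18], Example 1.5.10).

*(c) implies (b).* Total boundedness has just been proved. Suppose that $\gamma(\mathcal G_\delta)>\eta>0$ for all $\delta$. By (11), there are $b_n\to\infty$ and trials in $\mathcal M(b_nP)$ such that $Y_n=b_n^{-1/2}X_\infty^n$ satisfies
$$\mathsf P\big(\|Y_n\|_{\mathcal G_{1/n}}>\eta/2\big)\ge p_0.\tag{13}$$
By (c) and Theorem 1.5.6 of [18], there is a finite partition of $\mathcal G$ such that, for large $n$, the oscillation of $Y_n$ on every cell is at most $\eta/8$ with probability at least $1-p_0/4$.

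For each pair of cells at $L^2$-distance zero, choose one element from each cell. By Chebyshev's inequality, these pairs can be chosen so close that, for every $n$, all the corresponding increments of $Y_n$ are at most $\eta/8$ with probability at least $1-p_0/4$. For large $n$, any two functions at distance at most $1/n$ lie in such a pair of cells. Hence $\|Y_n\|_{\mathcal G_{1/n}}\le3\eta/8$ with probability at least $1-p_0/2$. This contradicts (13).

*Classes of sets.* Suppose that $\gamma(\mathcal G)<\infty$. Apply (10) to a Poisson process and let $b\to\infty$. The limiting Gaussian process has expected supremum at most $\gamma(\mathcal G)$ over every finite subclass. Sudakov's minoration shows that $\mathcal G$ is totally bounded. Moreover, $f\mapsto\Psi(f/2)$ is a potential for $\mathcal G_\delta$ with weight $2F\mathbf 1_{E_\delta}$. By Lemma 4, $\gamma(\mathcal G_\delta)\to0$, so (b) holds. □

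## 4. Applications

We first return to Theorem 2. Let $P$ be a law on a separable Banach space $\mathbb B$ with $\int\|x\|^2P(dx)<\infty$. Let $\mathcal G$ be a countable norming subset of the dual unit ball. No geometric assumption is made on $\mathbb B$.

**Theorem 6.** *If $\gamma(\mathcal G)<\infty$, every martingale $M_n=d_1+\dots+d_n$ whose differences all have law $P$ satisfies $\mathsf E\|M_n\|\le\gamma(\mathcal G)\sqrt n$, and $n^{-1/2}\max_{k\le n}\|M_k\|$ is bounded in probability. If $P$ is symmetric and $\gamma(\mathcal G)=\infty$, the latter property fails for some stationary ergodic martingale difference sequence with marginal law $P$.*

**Proof.** Attach $d_1,\dots,d_n$ as marks to the first $n$ points of an independent Poisson process. This gives a process in $\mathcal M(nP)$ with $X_\infty^g=g(M_n)$. The first assertion follows from (3) and Doob's inequality.

For the converse, take the process $\mu$ constructed in the proof of Theorem 4, and let $\lambda$ be its intensity. From an independent Poisson measure with mean $dt\,P(dx)\,ds$, retain the points with $0\le s\le\lambda_t(x)$. This gives a process $\mu'$ with compensator $\nu$, which is Poisson given $(\mu,\nu)$. Let $X'$ denote its compensated integrals. Superpose $\mu$ and the image of $\mu'$ under $x\mapsto-x$. The result is stationary and ergodic, with rate two and mark distribution $P$. Its compensator is symmetric in $x$.

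Let $Z_1,Z_2,\dots$ be its marks after time zero, and let $N_T$ count its points in $(0,T]$. Then
$$g(Z_1+\dots+Z_{N_T})=X_T^g-X_T'^g.$$
Choose $g$, depending on $(\mu,\nu)$, with $|X_T^g|\ge\|X_T\|_{\mathcal G}/2$. Conditioning on $(\mu,\nu)$ gives $\mathsf E(X_T'^g)^2\le T\int\|x\|^2dP$. Since $\mathsf EN_T=2T$, it follows that $n^{-1/2}\max_{k\le n}\|Z_1+\dots+Z_k\|$ is not bounded in probability.

Under the Palm measure $\mathsf P^0$, the marks are stationary and ergodic with law $P$ ([19], Chapter 1). They are martingale differences. Indeed, a bounded function of the preceding marks is predictable, and its product with $g(x)$ has integral zero against the symmetric compensator. By the Palm inversion formula, the law of $(Z_k)_{k\ge1}$ under $\mathsf P$ is absolutely continuous with respect to its law under $\mathsf P^0$. Boundedness in probability therefore fails under $\mathsf P^0$ as well. □

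Next, we determine which partition entropy suffices when the random sizes of the cells are not controlled. Put $e_N=\inf\{\varepsilon:N_\Pi(\varepsilon)\le N\}$. By Fubini's theorem, the two conditions
$$\int_0^1\sqrt{\frac{N_\Pi(\varepsilon)}{\log(1+N_\Pi(\varepsilon))}}\;d\varepsilon<\infty,\qquad\sum_{N\ge1}\frac{e_N}{\sqrt{N\log(1+N)}}<\infty\tag{14}$$
are equivalent.

**Theorem 7.** *(i) If a countable class $\mathcal G\subset L^2(P)$ satisfies (14), then all the statements (a)–(d) of Theorem 5 hold, and so does (4) for some $F\in L^2(P)$.*

*(ii) Let $(a_N)$ be positive and nonincreasing, with $\sum_Na_N/(N\sqrt{\log(1+N)})=\infty$. There is a law $P$ on $[0,1]$ for which the class $\{\mathbf 1_{[0,\theta]}:\theta\in[0,1)\text{ dyadic}\}$ has $e_N=O(a_N/\sqrt N)$ and $\gamma=\infty$.*

Thus $N_\Pi(\varepsilon)=O(\varepsilon^{-2}|\log\varepsilon|^{-r})$ is a sufficient condition exactly when $r>1$. In particular, the entropy condition of Theorem 1 does not suffice. Chaining with second moments alone [20] requires $r>2$.

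**Proof.** We first show that a finite class $\mathcal H$ with envelope $\overline H$ satisfies
$$\gamma(\mathcal H)\le\|\overline H\|_2\sqrt{2\log(2|\mathcal H|)}.\tag{15}$$
Let $\Psi(g)$ be the least relative entropy, with respect to the uniform law, of a probability vector on the $2|\mathcal H|$ functions $\pm h$ with barycenter $g$. Then $0\le\Psi\le\log(2|\mathcal H|)$. If $p$ and $q$ are minimizers for $g$ and $h$, Pinsker's inequality gives $D_\Psi(g,h)\ge\|p-q\|_1^2/4$. Also, $|g-h|\le\overline H\|p-q\|_1$. Normalizing $\Psi$ proves (15).

(i) Let $N_n$ minimize $\sqrt Ne_N$ over $2^{2^{n-1}}<N\le2^{2^n}$. The sum of $1/(N\sqrt{\log(1+N)})$ over this range is at least $c_12^{n/2}$. Hence $\sum_n2^{n/2}\sqrt{N_n}\,e_{N_n}<\infty$.

Choose a nearly optimal partition $\Pi_n$ with at most $N_n$ cells, and let $\Delta_n(x)$ be the largest oscillation of a cell at $x$. We can arrange that $\|\Delta_n\|_2\le\sqrt{N_n}\,e_{N_n}+4^{-n}$. Let $\tau_ng$ be a fixed representative of the cell containing $g$. There are at most $N_nN_{n+1}$ differences $\tau_{n+1}g-\tau_ng$, and they are bounded by $\Delta_n+\Delta_{n+1}$. Since $\tau_ng\to g$ in $L^2(P)$, (3) and (15) give
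$$\gamma(\{g-\tau_ng:g\in\mathcal G\})\le c_2\sum_{m\ge n}2^{m/2}\|\Delta_m\|_2\longrightarrow0.$$
Theorem 1.5.6 of [18] now gives statement (c) of Theorem 5.

(ii) By decreasing and rescaling the sequence, we may assume that $a_N\to0$ and $a_4=1$. Put $\alpha_n=a_{2^{2^n}}$ and $q_n=\alpha_n^2-\alpha_{n+1}^2$ for $n\ge1$. The hypothesis gives $\sum_n2^{n/2}\alpha_n=\infty$. Since $\alpha_n\le\sum_{m\ge n}\sqrt{q_m}$, also $\sum_n2^{n/2}\sqrt{q_n}=\infty$. Set $r_j=2^{1-n}q_n$ for $2^{n-1}<j\le2^n$, and $r_1=0$. Then
$$\sum_jr_j=1,\qquad\sum_j\sqrt{r_j}=\infty.$$
Let $Q_j$ be the uniform law on the odd multiples of $2^{-j}$ in $(0,1)$, and put $P=\sum_jr_jQ_j$.

Partition the thresholds into the half-open dyadic intervals of length $2^{-j}$. The oscillation of a cell is the indicator of its interior, which has mass $2^{-j}\sum_{i>j}r_i$. If $2^{n-1}\le j<2^n$ and $2^j\le N<2^{j+1}$, it follows that $e_N^2\le2^{-j}\alpha_n^2\le2a_N^2/N$.

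Suppose that there is a potential with weight $F$. Apply (12) to the thresholds $i2^{-J}$, $0\le i<2^J$. Each $|d_I|$ equals one at the midpoint of the corresponding dyadic interval. Letting $J\to\infty$, we get $\sum_{j:r_j>0}\int F^{-2}dQ_j\le4$. By the Cauchy–Schwarz inequality,
$$\sum_j\sqrt{r_j}\le\Big(\sum_jr_j\int F^2dQ_j\Big)^{1/2}\Big(\sum_{j:r_j>0}\int F^{-2}dQ_j\Big)^{1/2}\le2\|F\|_2.$$
This is a contradiction. □

Finally, consider the class $\mathcal G=\{\mathbf 1_{(-\infty,\theta]}:\theta\in\mathbb Q\}$, which indexes the martingale Kolmogorov–Smirnov statistic.

**Theorem 8.** *For this class, statement (d) of Theorem 5 can hold only if $P$ is purely atomic. If $P$ is carried by $\{1,2,\dots\}$ and has nonincreasing masses $p_k$, then (d) holds if and only if $\sum_kp_k\log k<\infty$.*

**Proof.** By Theorem 5, (d) is equivalent to $\gamma(\mathcal G)<\infty$. Every point that is not an atom belongs to all the sets $E_\delta$, so Lemma 4 gives the first assertion.

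Suppose that $\sum_kp_k\log k<\infty$. Let $I_0=\{1,2\}$, and let $I_n=(2^{2^{n-1}},2^{2^n}]$ for $n\ge1$. Then $\sum_n2^nP(I_n)<\infty$. Each half-line is a union of whole blocks and an initial segment of one block. The whole blocks contribute at most $\sum_n\sqrt{P(I_n)}<\infty$ to $\gamma(\mathcal G)$. By (15), the class $\mathcal H_n$ of initial segments of $I_n$ satisfies $\gamma(\mathcal H_n)^2\le c_32^nP(I_n)$. By (10), for $\mu\in\mathcal M(bP)$,
$$\mathsf P\Big(\sup_n\|X_\infty\|_{\mathcal H_n}>r\sqrt b\Big)\le\frac{12c_3}{r^2}\sum_n2^nP(I_n).$$
Integrating this bound and using (3) gives $\gamma(\mathcal G)<\infty$.

Conversely, let $F$ be the weight of a potential. We may assume that all $p_k>0$. Let $m_j$ be the average of $F^2$ over the integers in $(2^j,2^{j+1}]$. At least $2^{j-1}$ of these integers satisfy $F^2\le2m_j$. Applying (12) to the half-lines ending at $2^{j-1}$ such integers gives $m_j\ge(j-1)/8$. Therefore
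$$\sum_j(j-1)2^jp_{2^{j+1}}\le8\|F\|_2^2<\infty.$$
By monotonicity, $\sum_kp_k\log k<\infty$. □

**Remark 2.** *These bounds also apply to maximum likelihood. Let $\nu$ be the true compensator, let $\{f_\theta\nu\}$ be a countable model containing it, and put $g_\theta=\sqrt{f_\theta}-1$. If $\hat\theta$ maximizes the likelihood on $[0,T]$, then $\log f_\theta\le2g_\theta$ gives the standard inequality $\frac12g_{\hat\theta}^2*\nu_T\le X_T^{g_{\hat\theta}}$ (compare [1]). When $\{g_\theta\}$ has a potential, (4) and (10) therefore bound the squared Kakutani–Hellinger distance of the estimator, with no bound on the likelihood ratios.*

## 5. Conclusions

For countable classes and continuous compensators, a uniform inequality at the scale $\sqrt T$ follows from the mean measure alone exactly when the class has a potential. In that case, the best constant for the expected supremum is the infimum of the $L^2$ norms of the weights, and a sub-Gaussian inequality holds with one scalar random variance. Continuous potentials on compact hulls characterize asymptotic tightness along all sequences of processes.

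Two questions are left open. For classes that do not consist of indicators, we have not characterized statement (d) of Theorem 5 by itself; it lies between the conditions of Theorems 4 and 5. It would also be useful to find a formula like (1) when more is known about the compensator, for instance the law of its kernel at a fixed time.

## References

1. van de Geer, S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **1995**, *23*, 1779–1801.
2. Bae, J.; Levental, S. Uniform CLT for Markov chains and its invariance principle: A martingale approach. *J. Theoret. Probab.* **1995**, *8*, 549–570.
3. Nishiyama, Y. Weak convergence of some classes of martingales with jumps. *Ann. Probab.* **2000**, *28*, 685–712.
4. Wang, H.; Lin, Z.; Su, Z. On Bernstein type inequalities for stochastic integrals of multivariate point processes. *Stoch. Process. Appl.* **2019**, *129*, 1605–1621.
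5. Li, C.; Song, Y. Exponential inequality of marked point processes. *Mathematics* **2023**, *11*, 881.
6. Jacod, J.; Shiryaev, A. *Limit Theorems for Stochastic Processes*, 2nd ed.; Springer: Berlin, Germany, 2003.
7. Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **1987**, *15*, 897–919.
8. Cuny, C. Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* **2017**, *45*, 1578–1611; arXiv:1403.0772.
9. Woyczyński, W.A. A central limit theorem for martingales in Banach spaces. *Bull. Acad. Polon. Sci.* **1975**, *23*, 917–920.
10. Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.* **1975**, *20*, 326–350.
11. Srebro, N.; Sridharan, K.; Tewari, A. On the universality of online mirror descent. *Adv. Neural Inf. Process. Syst.* **2011**, *24*.
12. Foster, D.J.; Rakhlin, A.; Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. *arXiv* **2018**, arXiv:1803.07617.
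13. Gatmiry, K.; Schneider, J.; Jegelka, S. Computing optimal regularizers for online linear optimization. *arXiv* **2024**, arXiv:2410.17336.
14. Rakhlin, A.; Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Proceedings of the Conference on Learning Theory*, 2017.
15. Maurey, B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **1974**, *11*.
16. Zinn, J. A note on the central limit theorem in Banach spaces. *Ann. Probab.* **1977**, *5*, 283–286.
17. Rakhlin, A.; Sridharan, K.; Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **2015**, *161*, 111–153.
18. van der Vaart, A.; Wellner, J. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
19. Baccelli, F.; Brémaud, P. *Elements of Queueing Theory*, 2nd ed.; Springer: Berlin, Germany, 2003.
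20. Pisier, G. Some applications of the metric entropy condition to harmonic analysis. In *Banach Spaces, Harmonic Analysis, and Probability Theory*; Lecture Notes in Mathematics 995; Springer: Berlin, Germany, 1983; pp. 123–154.
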